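# Optimal error rates for subspace iteration with repeated random sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace iteration with repeated random sparsification estimates several eigenvalues of a very large matrix, but its a priori error bound covers only the iteration without sparsification. We prove a dimension-independent bound for the sparsified iteration, allowing nonsymmetric matrices and entries of either sign, and we show that no algorithm reading such matrices by columns has a better exponent. For symmetric matrices, we find the best exponent available to deterministic algorithms and prove that random sparsification exceeds it.

**Key words.** eigenvalues, subspace iteration, randomized algorithms, Monte Carlo, lower bounds

**AMS subject classifications.** 65F15, 68W20, 65C05, 68Q17

## 1. Introduction

Eigenvalue problems in electronic structure theory often involve matrices so large that no dense vector can be stored, although any single column can be generated on request. Greene, Webber, Berkelbach, and Weare [1] approximate the $k$ dominant eigenvalues of such a matrix by a subspace iteration in which each column of each iterate is randomly compressed to $m$ nonzero entries. Their a priori bound [1, Prop. 5.1] concerns symmetric matrices and the iteration without compression. Their result for the compressed iteration [1, Prop. 5.3] assumes geometric ergodicity and leaves the bias unquantified. They identify a priori bounds for the randomized method as an open problem.

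Related guarantees usually restrict signs or assume compressibility. Lim and Weare [2] treat one eigenvalue of a nonnegative matrix, and Caffarel, Del Moral, and Gerber [3] treat several eigenvalues of a positive operator. Weare and Webber [4] obtain faster-than-Monte Carlo rates for linear systems under $\ell^1$ contractivity. Hajłasz, Musco, Weare, and Webber [5] analyze the deterministically truncated power method [6] for a Hermitian matrix with a compressible leading eigenvector. The closest result is due to Lu and Wang [7], who analyze the randomly sparsified power method for one eigenvector of a positive definite matrix with arbitrary signs.

This article extends [1, Prop. 5.1] to the compressed iteration, without assuming symmetry, irreducibility, ergodicity, compressibility, or any sign pattern. Suppose that the $k$ dominant eigenvalues have modulus at least $\lambda$, the others have modulus at most $\beta<\lambda$, and every column has $\ell^1$ norm at most $\rho$. Set

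$$a=\frac{\log(\lambda/\beta)}{\log(\rho/\beta)},\qquad b=\frac{\operatorname{arccosh}(\lambda/\beta)}{\operatorname{arccosh}(\rho/\beta)},$$

so that $0<a\le b\le1$. We establish the following exponents, where exponent $c$ means worst-case error $N^{-c+o(1)}$ after reading $N$ columns.

| Matrices | Best deterministic exponent | Exponent attained by randomized subspace iteration |
|---|---|---|
| General | $a/2$ | $a$, optimal among all algorithms |
| Symmetric | $b$ | $b+a/2$, with a prepared trial matrix |

For comparison, [7, Thm. 1] bounds the eigenvector angle with exponent $a/2$. That gives eigenvalue exponent $a/2$ for the projected estimator and $a$ for the Rayleigh quotient. The exponent $b+a/2$ is always at least $3a/2$. As the gap $\lambda-\beta$ closes, it scales like the square root of the gap, whereas $a$ scales linearly.

Section 2 states the assumptions, Section 3 describes the compression, and Section 4 gives the algorithm. Section 5 proves the bounds, and Section 6 discusses their limits. A combinatorial lemma is proved in Appendix A.

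Our notation is as follows.

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\|x\|_p$ is the $\ell^p$ norm of a vector, and $\|X\|_1$ is the largest $\ell^1$ norm of a column of $X$.
- $P_S$ is the projection onto the coordinates in $S$, and $\mathbf 1$ is the all-ones vector.

## 2. Subspace iteration with a projected estimator

Fix $0<\beta<\lambda\le\rho$ and $K\ge1$. Let $A\in\mathbb R^{n\times n}$ have dominant eigenvalues $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, with $|\lambda_1|\ge\dots\ge|\lambda_k|\ge\lambda$. Let $V,W\in\mathbb C^{n\times k}$ satisfy $AV=V\Lambda$, $W^*A=\Lambda W^*$, and $W^*V=I$, and put $Q=I-VW^*$. We assume throughout that

$$\|A\|_1\le\rho,\qquad \|W\|\le K,\qquad \|A^lQ\|\le K\beta^l\quad(l\ge0).\tag{2.1}$$

The method requires a trial matrix $U\in\mathbb R^{n\times k}$ with orthonormal columns. Its quality is measured by

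$$\kappa=\max\{\|(W^*U)^{-1}\|,\|(U^*V)^{-1}\|\},\qquad s=\max\{\|QU\|,\|U^*Q\|\}.$$

For symmetric $A$ we always take $V=W$ real with orthonormal columns. Then (2.1) holds with $K=1$, and $\kappa=1/\cos\theta$ and $s=\sin\theta$, where $\theta$ is the largest angle between the ranges of $U$ and $V$.

Given an iterate $X$, the projected estimates $\hat\lambda_1,\dots,\hat\lambda_k$ of [1] are the eigenvalues of

$$U^*AXw=\hat\lambda\,U^*Xw.\tag{2.2}$$

For $X=A^iU$ and symmetric positive definite $A$, [1, Prop. 5.1] gives

$$|\hat\lambda_j-\lambda_j|/\lambda_j\le2\tan^2\theta\,(\beta/\lambda_j)^i.\tag{2.3}$$

We call $(A,U)$ *admissible* if (2.1) holds, $\kappa\le K$, and $U$ has at most $K$ nonzero rows. The cost of an algorithm is the number of columns of $A$ it reads, and arithmetic is exact. Constants $c,C>0$, and the meaning of "large," may depend on $\beta,\lambda,\rho,k,K$ and on the tolerances $\delta,\zeta$ below, but never on $n$. We write

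$$a_j=\frac{\log(|\lambda_j|/\beta)}{\log(\rho/\beta)}\ge a.$$

## 3. Stochastic compression

We use the pivotal compression $\Phi$ of [1]. If $x$ has at most $m$ nonzero entries, then $\Phi(x)=x$ and we put $\tau=0$. Otherwise, the threshold $\tau>0$ is chosen so that the numbers $p_i=\min\{1,|x_i|/\tau\}$ sum to $m$. Pivotal sampling [8] draws indicators $I_i$ with means $p_i$ and sum $m$, and

$$\Phi(x)_i=x_i+\tau\operatorname{sgn}(x_i)(I_i-p_i).$$

The indicators are pairwise nonpositively correlated [9]. Indeed, each round of sampling moves two of the probabilities apart while preserving their sum and their means, so every product $p_ip_j$ with $i\ne j$ is a supermartingale.

The covariance matrix of the indicators therefore has nonpositive off-diagonal entries, zero row sums, and diagonal entries at most $1/4$. Its norm is at most $1/2$. In summary,

$$\mathrm E\,\Phi(x)=x,\qquad \|\Phi(x)\|_1=\|x\|_1,\qquad \operatorname{Cov}\Phi(x)\preceq\tfrac12\tau^2I,\qquad \tau\le\|x\|_1/m.\tag{3.1}$$

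We also use Stechkin's inequality. If $S$ indexes the $r$ largest-magnitude entries of $x$ and $1\le p<2$, then

$$\|P_{S^c}x\|\le r^{1/2-1/p}\|x\|_p.\tag{3.2}$$

## 4. Randomized subspace iteration

**Algorithm 4.1.** *Input:* a sparsity $m$, an iteration count $i$, and a trial matrix $U$ with at most $m$ nonzero entries per column.

1. Set $X^{(0)}=U$.
2. For $l=1,\dots,i$, set $X^{(l)}=\Phi(AX^{(l-1)})$, compressing each column with fresh randomness.
3. Return the eigenvalues of (2.2) with $X=X^{(i)}$.

The algorithm reads at most $km(i+1)$ columns. Up to column scaling, its iterates are the compressed iterates of [1, Alg. 4.1] when the orthogonalization interval exceeds $i$. Column scaling commutes with $\Phi$ and does not affect the estimates. We evaluate (2.2) at one prescribed step, whereas [1] averages over a long trajectory.

For symmetric matrices we first improve the trial matrix by a block version of the truncated power method [5, 6].

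**Algorithm 4.2.** Repeat the following steps $\lceil\log m/\log(\lambda/\beta)\rceil$ times.

1. Compute an orthonormal basis $Y$ for the range of $AU$.
2. Let $S$ index the $m$ rows of $Y$ of largest Euclidean norm, or all rows if $m\ge n$.
3. Replace $U$ by an orthonormal basis for the range of $P_SY$.

Following a deterministic calculation with a stochastic correction is an established idea in physics; see, for example, [10].

## 5. Theoretical analysis

We first bound the error of Algorithm 4.1 (Section 5.1). We then show that its exponent is optimal for general matrices (Section 5.2). Finally, we treat symmetric matrices (Section 5.3).

### 5.1. Analysis of randomized subspace iteration

As in [7], we expand the iterate in martingale differences. The estimator (2.2) depends on only finitely many linear functionals of the noise. By (3.1), each is of order $1/m$, although the Euclidean norm of the noise can be of order $1/\sqrt m$.

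**Proposition 5.1.** *Assume (2.1). Let $i\ge1$, $\delta\in(0,1)$, and $L=\|U\|_1$, and define*

$$\sigma=\frac{kL}{m}\sqrt{\frac{2i}{\delta}},\qquad \varepsilon_j=K\kappa^2s\,\frac{s\beta^i+\sigma\rho^i}{|\lambda_j|^i}.$$

*Suppose that $K\kappa\sigma(\rho/|\lambda_k|)^i\le1/2$ and $\varepsilon_k\le1/(40ki)$. Then, with probability at least $1-\delta$, the matrix $U^*X^{(i)}$ is invertible and the estimates can be ordered so that*

$$|\hat\lambda_j-\lambda_j|\le32k\,\varepsilon_j|\lambda_j|,\qquad1\le j\le k.\tag{5.1}$$

*If each column of $U$ has at most $m/(2i+1)$ nonzero entries, one may instead take $L=3i\|AU-UH\|_1/\rho$, for any diagonal $H$ with entries in $[-\rho,\rho]$.*

*Proof.* **Step 1: thresholds.** We claim that every threshold at step $l\le i$ is at most $L\rho^l/m$. For $L=\|U\|_1$, this follows from (3.1) and $\|A\|_1\le\rho$.

For the second choice of $L$, let $u$ be a column of $U$ with $r$ nonzero entries. Let $h$ be the matching entry of $H$, and put $z=Au-hu$. Let $x_l$ and $\tau_l$ be the iterates and thresholds of this column, and put $d_l=\|Ax_{l-1}-h^lu\|_1$. The definition of the threshold gives $\tau_l\le d_l/(m-r)$.

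Compression changes the entries on the support of $u$ by at most $r\tau_l$ in total. Since it preserves the $\ell^1$ norm, it adds at most $r\tau_l$ to the mass off that support. Hence

$$\|x_l-h^lu\|_1\le d_l+2r\tau_l\le(1+1/i)d_l,\qquad d_{l+1}\le\rho(1+1/i)d_l+\rho^l\|z\|_1.$$

Since $d_1=\|z\|_1$, we obtain $d_l\le l(1+1/i)^{l-1}\rho^{l-1}\|z\|_1$. The claim follows from $m/(m-r)\le1+1/i$.

**Step 2: noise.** The matrices $\Xi_l=X^{(l)}-AX^{(l-1)}$ are martingale differences, and

$$X^{(i)}=A^iU+\sum_{l=1}^iA^{i-l}\Xi_l.$$

Let $M_l$ be fixed $k\times n$ matrices with $\|M_l\|\rho^l\le\mu$. By (3.1) and Step 1,

$$\mathrm E\Big\|\sum_{l=1}^iM_l\Xi_l\Big\|_F^2\le\frac{ik^2L^2\mu^2}{2m^2}=\frac{\delta\sigma^2\mu^2}{4}.$$

The norm of this sum therefore exceeds $\sigma\mu$ with probability at most $\delta/4$. Apply this to the three choices $M_l=\Lambda^{-l}W^*$, $U^*QA^{i-l}$, and $U^*QA^{i+1-l}$. Write

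$$E=\sum_l\Lambda^{-l}W^*\Xi_l,\qquad Y=QX^{(i)},\qquad \gamma=Ks(s\beta^i+\sigma\rho^i).$$

We have $\|U^*QA^l\|\le Ks\beta^l$ and $\|U^*QA^lU\|\le Ks^2\beta^l$. Thus, with probability at least $1-\delta$,

$$\|E\|\le K\sigma(\rho/|\lambda_k|)^i,\qquad\|U^*Y\|\le\gamma,\qquad\|U^*AY\|\le\beta\gamma.\tag{5.2}$$

**Step 3: eigenvalues.** Assume (5.2). The matrix $T=(W^*U+E)^{-1}$ exists and has norm at most $2\kappa$. Since $W^*X^{(i)}=\Lambda^i(W^*U+E)$,

$$X^{(i)}T\Lambda^{-i}=V+F,\qquad F=YT\Lambda^{-i}.$$

We have $\|(U^*V)^{-1}U^*F\|\le2\varepsilon_k$, so $J=U^*(V+F)$ is invertible with $\|J^{-1}\|\le2\kappa$. The estimates are the eigenvalues of

$$J^{-1}U^*A(V+F)=\Lambda+D\Lambda^{1-i},\qquad D=J^{-1}(U^*AYT\Lambda^{-1}-U^*YT),$$

and $\|D\|\le8\kappa^2\gamma$.

Consider the closed disks with centers $\lambda_j$ and radii $r_j=8\kappa^2\gamma|\lambda_j|^{1-i}=8\varepsilon_j|\lambda_j|$. Outside their union, $\|D\Lambda^{1-i}(z-\Lambda)^{-1}\|<1$. Hence the union contains the spectrum of $\Lambda+tD\Lambda^{1-i}$ for every $t\in[0,1]$. By continuity, each connected component contains as many estimates as centers.

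If two disks meet, the moduli of their centers differ by a factor of at most $(1+8\varepsilon_k)/(1-8\varepsilon_k)\le e^{20\varepsilon_k}$. Radii in one component therefore differ by a factor of at most $e^{20ki\varepsilon_k}<2$. Every point in the component of $\lambda_j$ is thus within $4kr_j$ of $\lambda_j$, which proves (5.1). ∎

For symmetric $A$, the bound (5.1) reads

$$\frac{|\hat\lambda_j-\lambda_j|}{|\lambda_j|}\le32k\left[\tan^2\theta\Big(\frac{\beta}{|\lambda_j|}\Big)^i+\frac{\tan\theta}{\cos\theta}\,\sigma\Big(\frac{\rho}{|\lambda_j|}\Big)^i\right].\tag{5.3}$$

The first term is (2.3) up to its constant, and the second accounts for compression. We record four consequences.

**Rate in $m$.** For admissible $(A,U)$, choose $i=\lceil\log m/\log(\rho/\beta)\rceil$. Then $\rho^i/m\le C\beta^i$, the hypotheses hold for large $m$, and with probability at least $1-\delta$,

$$|\hat\lambda_j-\lambda_j|\le Cm^{-a_j}\sqrt{\log m}.\tag{5.4}$$

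The cost is $O(m\log m)$ columns.

**Consistency at fixed $m$.** Averaging the two $k\times k$ matrices in (5.2)'s underlying eigenproblem (2.2) over $R$ independent runs replaces $\sigma$ by $\sigma/\sqrt R$ in the proof. With $(\rho/\beta)^i\asymp m\sqrt R$, the estimates converge in probability to the true eigenvalues as $R\to\infty$.

**Improving a sparse approximation.** Let $A$ be symmetric with at most $q$ nonzero entries per column, and put $i=\lceil\log(m/q)/(2\log(\rho/\beta))\rceil$. Let $U$ consist of Ritz vectors with at most $m/(2i+1)$ nonzero rows and $\tan\theta\le K$, and let $H=U^*AU$. Each column of $AU-UH$ has at most $qm/i$ nonzero entries and norm at most $2\rho\sin\theta$. The second choice of $L$ then gives $\sigma\le Ci\sqrt{q/m}\sin\theta$. For large $m/q$, with probability at least $1-\delta$,

$$|\hat\lambda_j-\lambda_j|\le C\tan^2\theta\,(q/m)^{a_j/2}\log(m/q).$$

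In particular, applying Algorithm 4.1 to the output of [5, Thm. 1] improves that eigenvalue bound by a power of $m/q$, at a logarithmic increase in sparsity.

**Deterministic truncation.** Suppose that $\Phi$ is replaced by keeping the $m$ largest entries of each column. By (3.2) and the triangle inequality, (5.2) holds with $\sigma=i\sqrt{k/m}\,\|U\|_1$. Taking $(\rho/\beta)^i\asymp\sqrt m$ gives exponent $a/2$.

### 5.2. Analysis of arbitrary column-reading algorithms

The factor $(\rho/|\lambda_j|)^i$ in (5.3) expresses the sign problem, since $\ell^1$ mass can grow faster than the signal. The next result shows that the resulting loss in the exponent is unavoidable.

**Proposition 5.2.** *Let $\beta<\lambda<\rho$ and $\zeta>0$, and let $N$ be large. For every adaptive randomized algorithm that reads at most $N$ columns, there is an admissible pair with $k=1$, $K=2$, and $U=e_1$ on which its error exceeds $N^{-a-\zeta}$ with probability at least $1/3$. For every deterministic algorithm that reads at most $N$ columns, there is such a pair on which its error exceeds $N^{-a/2-\zeta}$.*

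The proof uses a product of matrices that focuses a flat vector on one hidden coordinate. We construct it in Appendix A.

**Lemma 5.3.** *Fix $t\ge4$, let $d$ be a large integer, and put $M=2d^t$. There are random matrices $B_1,\dots,B_t\in\mathbb R^{M\times M}$ and a random signed coordinate vector $y=\pm e_{v_*}$ with the following properties.*

1. *With probability at least $2^{-t-1}$, we have $\|B_l\|\le1$ and $\|B_l\|_1\le\sqrt d$ for all $l$, and*
$$y^*B_t\cdots B_1\mathbf 1/\sqrt M\ge2^{-1/2}(\log M)^{-t}.$$
2. *Suppose an algorithm makes at most $d^{t-3}$ moves, each of which reads a column of some $B_l$ or guesses an index without feedback. Then it guesses $v_*$ with probability at most $C_t/d$.*

*Proof of Proposition 5.2.* We encode a matrix product in an eigenvalue by a clock construction, in the spirit of [11]. To meet the $\ell^1$ constraint, each factor is spread over several steps.

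Fix $\beta'\in(0,\beta)$ and an integer $n_0$ with $\beta'\sqrt{1+1/n_0}<\beta$. Put $r=\rho/\beta$, and let $o_j$ be the unit vector with $n_j=\lceil n_0r^{2j}\rceil$ equal positive entries. Then $\|o_jo_l^*\|_1=\sqrt{n_j/n_l}$. If $\|B\|\le1$ and $\|B\|_1\le r^g$ for an integer $g\ge1$, write

$$B\otimes o_0o_0^*=(B\otimes o_0o_{g-1}^*)(I\otimes o_{g-1}o_{g-2}^*)\cdots(I\otimes o_1o_0^*).$$

Each of these $g$ factors has spectral norm at most $1$ and $1$-norm at most $r\sqrt{1+1/n_0}$.

Apply this factorization to $B_0=\mathbf 1/\sqrt M$ and to contractions $B_1,\dots,B_t$, obtaining $h$ factors in all. Place them, multiplied by $\beta'$, on the block subdiagonal of a matrix $G$ with $h+1$ block rows. Then $\|G\|\le\beta'$ and $\|G\|_1\le\rho$. For $\|y\|\le1$, define

$$A_y=\begin{pmatrix}\lambda&\eta f^*\\ \eta e&G\end{pmatrix}.$$

Here $e$ equals $o_0$ in the first block, $f$ equals $y\otimes o_0$ in the last block, and both vanish elsewhere. For a small constant $\eta>0$, we have $\|A_y\|_1\le\rho$.

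The resolvent of $\operatorname{diag}(\lambda,G)$ is uniformly bounded on $|z|=\beta$, so the resolvent of $A_y$ differs from it there by $O(\eta)$. Integrating against $z^l$ shows that $A_y$ has exactly one eigenvalue outside this circle. It also shows that the spectral projector of this eigenvalue is $e_1e_1^*+O(\eta)$ and that $\|A_y^lQ\|\le(1+O(\eta))\beta^l$.

Suppose that $x=y^*B_t\cdots B_0\ge0$. Taking a Schur complement shows that the dominant eigenvalue is the root $\mu\ge\lambda$ of

$$(\mu-\lambda)\mu^{h+1}=\eta^2(\beta')^hx.$$

Thus $(A_y,e_1)$ is admissible with $K=2$. Since $\mu-\lambda\le\eta^2(\beta/\lambda)^h/\lambda$, we have $\mu^{h+1}\le2\lambda^{h+1}$ for small $\eta$. Consequently,

$$\mu-\lambda\ge cx(\beta'/\lambda)^h,\tag{5.5}$$

whereas $A_0$ has dominant eigenvalue $\lambda$. Each column of $A_y$ is determined by one column of one $B_l$ or by one entry of $y$. Put $a'=\log(\lambda/\beta')/\log r$, which tends to $a$ as $\beta'\to\beta$.

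For a deterministic algorithm, take $t=0$ and $M=2N$, so that $h=\lceil\log M/(2\log r)\rceil$. Run the algorithm on $A_0$, and let $y$ be the flat nonnegative unit vector on the indices it did not inspect. The algorithm returns the same answer on $A_y$. Here $x\ge2^{-1/2}$, so (5.5) separates the two eigenvalues by $cN^{-a'/2}$.

For a randomized algorithm, use Lemma 5.3 with $d=\lceil N^{1/(t-3)}\rceil$. Use the same block sizes for every outcome, with $h\le\log M/\log r+t+1$. Run the algorithm on $A_0$, counting each read in the last block as a guess. By averaging, there is an outcome satisfying property 1 for which $v_*$ is guessed with probability $O(1/d)$.

Unless $v_*$ is guessed, the runs on $A_0$ and $A_y$ with the same random bits agree. On one of these two matrices, the error is therefore at least half the separation (5.5), with probability at least $1/2-O(1/d)$. That separation is at least $c(\log M)^{-t}M^{-a'}$, and $M\le CN^{t/(t-3)}$. Taking $\beta'$ close to $\beta$ and $t$ large completes the proof. ∎

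Thus (5.4) has the optimal exponent, which is twice the optimal deterministic exponent. In particular, orthogonalization and trajectory averaging cannot improve the worst-case exponent per column read.

### 5.3. Analysis of symmetric matrices

Symmetry forces the dominant eigenvectors of an admissible matrix to be compressible at a faster rate. We derive this from the following inequality. It sharpens the bound $\beta+\alpha^2(\rho-\beta)$ supplied by the Stroock–Varopoulos inequality [12].

**Lemma 5.4.** *Let $B$ be real symmetric, with $\|B\|\le\beta$ and $\|B\|_1\le\rho=\beta\cosh u$, where $u>0$. Let $\alpha\in(0,1)$ and $p=2/(1+\alpha)$. Every real vector $f$ satisfies*

$$\big|\langle Bf,\operatorname{sgn}(f)|f|^{p-1}\rangle\big|\le\beta\cosh(\alpha u)\,\|f\|_p^p.$$

*Proof.* Restrict to the support of $f$. Put $g_i=\operatorname{sgn}(f_i)|f_i|^{p/2}$ and $h_i=\log|g_i|$. Then $\|g\|^2=\|f\|_p^p$. By symmetry, the inner product equals

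$$\sum_{i,j}B_{ij}g_ig_j\cosh\big(\alpha(h_i-h_j)\big).\tag{5.6}$$

Set $c_0=\alpha\sinh(\alpha u)/\sinh u$ and $\psi(x)=\cosh(\alpha x)-c_0\cosh x$. Let $\varphi$ be the $2u$-periodic function that agrees with $\psi$ on $[-u,u]$. Its Fourier coefficient at frequency $\xi_\nu=\pi\nu/u$ is

$$\varphi_\nu=(-1)^\nu\,\frac{\alpha\sinh(\alpha u)}{u}\left(\frac1{\alpha^2+\xi_\nu^2}-\frac1{1+\xi_\nu^2}\right).$$

The signs alternate, so $\sum_{\nu\in\mathbb Z}|\varphi_\nu|=\varphi(u)=\psi(u)$. Each Fourier mode produces a quadratic form of $B$ at a complex vector of norm $\|g\|$. Therefore,

$$\Big|\sum_{i,j}B_{ij}g_ig_j\varphi(h_i-h_j)\Big|\le\beta\psi(u)\|g\|^2.\tag{5.7}$$

We next check that

$$0\le\cosh(\alpha x)-\varphi(x)\le c_0\cosh x\qquad(x\in\mathbb R).$$

For $|x|\le u$, the middle expression equals $c_0\cosh x$. For $|x|\ge u$, the lower bound follows from $\varphi\le\psi(u)\le\cosh(\alpha u)$. For the upper bound, note that

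$$\psi(u+w)-\psi(w-u)=2\sinh(\alpha u)\big(\sinh(\alpha w)-\alpha\sinh w\big)\le0\qquad(w\ge0).$$

Repeated shifts by $2u$, together with evenness, give $\psi\le\varphi$ everywhere, as required.

The remaining part of (5.6) is thus bounded in absolute value by

$$c_0\sum_{i,j}|B_{ij}||g_ig_j|\cosh(h_i-h_j)=c_0\sum_{i,j}|B_{ij}|\frac{g_i^2+g_j^2}{2}\le c_0\beta\cosh u\,\|g\|^2.$$

Adding this to (5.7) proves the lemma. ∎

**Proposition 5.5.** *Let $(A,U)$ be admissible with $A$ symmetric. Let $\zeta>0$ and $\delta\in(0,1)$, and let $m$ be large. Run Algorithm 4.2, followed by Algorithm 4.1 with $i=\lceil\log m/(2\log(\rho/\beta))\rceil$. This reads $O(m\log m)$ columns, and with probability at least $1-\delta$,*

$$|\hat\lambda_j-\lambda_j|\le m^{-b-a_j/2+\zeta},\qquad1\le j\le k.$$

*The Ritz values from Algorithm 4.2 alone have error at most $m^{-b+\zeta}$.*

*Proof.* Fix $\alpha\in(0,b)$ with $\alpha>b-\zeta/2$, and put $p=2/(1+\alpha)$.

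**Step 1: compressibility.** By continuity, there is $\beta_1\in(\beta,\lambda)$ such that

$$\lambda':=\beta_1\cosh\big(\alpha\operatorname{arccosh}(\rho/\beta_1)\big)<\lambda.$$

The matrix $A^lU(V^*U)^{-1}\Lambda^{-l}$ is within $K(\beta/\lambda)^l$ of $V$ in spectral norm. For fixed $l$, its $1$-norm is bounded by a constant. Choosing $l$ large and applying (3.2) with exponent $1$, we find a set $S_0$ with $|S_0|\le C$ and

$$\|P_{S_0^c}V\|^2\le(\beta_1-\beta)/\rho.$$

Let $B$ be the principal submatrix of $A$ on $S_0^c$. Since $A=V\Lambda V^*+AQ$, we have $\|B\|\le\beta_1$ and $\|B\|_1\le\rho$.

Let $v_j$ be a column of $V$, and let $f$ be its restriction to $S_0^c$. The eigenvalue equation gives $\lambda_jf-Bf=z$, where $\|z\|_p\le\|z\|_1\le\rho|S_0|^{1/2}$. Pair this equation with $\operatorname{sgn}(f)|f|^{p-1}$. Lemma 5.4 and Hölder's inequality give $(\lambda-\lambda')\|f\|_p\le\|z\|_p$. Hence

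$$\|v_j\|_p\le C,\qquad1\le j\le k.\tag{5.8}$$

**Step 2: truncation.** This step adapts the argument of [5, 6] to subspaces. Let $c_1\in(0,1/2)$ be a small constant. By (3.2) and (5.8), there is a set $R$ with $|R|\le c_1m$ and

$$\omega:=\|P_{R^c}V\|_F\le Cm^{-\alpha/2}.$$

When a subspace is the range of $V+F$ with $V^*F=0$, call $\|F\|_F$ its *tangent*. The initial tangent is at most $t_0=\sqrt kK$. Multiplication by $A$ replaces $F$ by $AF\Lambda^{-1}$, so it multiplies the tangent by at most $\beta/\lambda$.

Suppose the matrix $Y$ in Algorithm 4.2 has the same range as $G=V+F$, with tangent $t\le t_0$. Each row norm of $G$ is between $1$ and $\sqrt{1+t_0^2}$ times the matching row norm of $Y$. If $R\setminus S$ is nonempty, each of its rows in $Y$ is no longer than any of the at least $m/2$ rows in $S\setminus R$. Therefore,

$$\|P_{R\setminus S}G\|_F\le c_2\|P_{S\setminus R}G\|_F\le c_2(t+\omega),\qquad c_2=\sqrt{2c_1(1+t_0^2)}.$$

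Write $P_SG=V+D$, where

$$D=P_{S\cup R}F-P_{(S\cup R)^c}V-P_{R\setminus S}G.$$

Using $V^*F=0$, we obtain

$$\|D\|_F\le(1+c_2)(t+\omega),\qquad\|V^*D\|\le(\omega+c_2)(t+\omega).$$

The new tangent is $\|QD(I+V^*D)^{-1}\|_F$. For small $c_1$ and large $m$, it is at most $\sqrt{\lambda/\beta}\,(t+\omega)$.

A full iteration thus takes a tangent $t\le t_0$ to at most $\sqrt{\beta/\lambda}\,t+\sqrt{\lambda/\beta}\,\omega$, which is again at most $t_0$ for large $m$. The final trial matrix consequently satisfies $\tan\theta\le Cm^{-\alpha/2}$. Its Ritz values have error $O(\sin^2\theta)=O(m^{-\alpha})$.

**Step 3: random sparsification.** Each column of the final trial matrix has at most $m$ nonzero entries and equals $Vx+w$, with $\|x\|\le1$ and $\|w\|\le\sin\theta$. Hölder's inequality on its support, together with (5.8), gives

$$\|U\|_1\le Cm^{1-1/p}+\sqrt m\sin\theta\le Cm^{(1-\alpha)/2}.$$

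Hence $\sigma\le C\sqrt i\,m^{-(1+\alpha)/2}$, while $\rho^i\le C\sqrt m\,\beta^i$. The hypotheses of Proposition 5.1 hold for large $m$, and (5.3) bounds the error by $Cm^{-\alpha-a_j/2}\sqrt{\log m}$. ∎

The gain of $a_j/2$ requires randomness, because no deterministic method has an exponent larger than $b$.

**Proposition 5.6.** *Let $\beta<\lambda<\rho$ and $\zeta>0$, and let $N$ be large. Every deterministic algorithm that reads at most $N$ columns has error exceeding $N^{-b-\zeta}$ on some symmetric admissible pair with $k=1$, $K=2$, and $U=e_1$.*

*Proof.* Put $u=\operatorname{arccosh}(\rho/\beta)$, and choose $\beta'$ and $n_0$ as in the proof of Proposition 5.2. Form disjoint blocks of sizes $n_j=\lceil n_0e^{2uj}\rceil$ for $0\le j\le h$, where $h$ is the first index with $n_h\ge2N$. Let $o_j$ be the flat nonnegative unit vector on block $j$, and set

$$G=\frac{\beta'}2\sum_{j<h}(o_{j+1}o_j^*+o_jo_{j+1}^*),\qquad A=\begin{pmatrix}\lambda&\eta o_0^*\\ \eta o_0&G\end{pmatrix}.$$

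Then $\|G\|\le\beta'$ and $\|G\|_1\le\beta'\sqrt{1+1/n_0}\cosh u<\rho$.

Let $S$ be the set of columns in block $h$ that the algorithm does not read on input $A$. It returns the same answer on $A'=A+\eta P_S$. For a small constant $\eta$, both matrices are admissible with $U=e_1$.

Let $\mu\in[\lambda,\lambda+\eta]$ be the dominant eigenvalue of $A$. Its eigenvector has the form $v=(1,\sum_jc_jo_j)$, with $c_j>0$ and $\|v\|\le2$. Put $w=\operatorname{arccosh}(\mu/\beta')$. The eigenvalue equation gives $c_0\ge\eta/\mu$ and

$$c_j=c_0\,\frac{\sinh((h+1-j)w)}{\sinh((h+1)w)}.$$

Since $|S|\ge n_h/2$, the Rayleigh quotient of $A'$ at $v$ exceeds $\mu$ by at least

$$\eta c_h^2/8\ge ce^{-2hw}\ge cN^{-w/u}.$$

The algorithm errs by at least half this amount on $A$ or on $A'$. Finally, $w/u\to b$ as $\beta'\to\beta$ and $\eta\to0$. ∎

## 6. Discussion

The deterministic estimate of [1] persists under pivotal compression, with one additional term of order $1/m$. Balancing the two terms gives the optimal exponent for general matrices. For symmetric matrices, the same iteration with a prepared trial matrix has a better worst-case exponent than every deterministic algorithm.

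The exponents do not involve the number of nonzero entries per column, and they have simple limits for the matrices $A=I-\epsilon H$ used in [1]. Let $E_1\le E_2\le\cdots$ be the eigenvalues of the Hamiltonian $H$, and let $E_G$ be its Gershgorin lower bound. As $\epsilon\to0$,

$$a\to\frac{E_{k+1}-E_k}{E_{k+1}-E_G},\qquad b\to\left(\frac{E_{k+1}-E_k}{E_{k+1}-E_G}\right)^{1/2}.$$

Our constants are not uniform in this limit, and we report no numerical experiments.

Two questions remain open. First, the upper bounds concern a prescribed stopping time and no orthogonalization during the random stage. They neither establish geometric ergodicity nor bound the stationary bias of the long trajectories in [1]. Second, we have not determined the optimal randomized exponent for symmetric matrices, which may exceed $b+a/2$.

## Appendix A. Proof of Lemma 5.3

We hide a tree of consistently signed edges among edges with random signs. Concealing a target through random wiring follows the idea of Childs et al. [13]. Here the algorithm may see many collisions, so we bound posterior probabilities directly.

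**Construction.** Take layers $0,\dots,t$ of $M$ vertices each. Independently in each layer $l$, choose a uniformly random set of $M_l=d^{t-l}$ *special* vertices. Put $p_l=M_l/M=d^{-l}/2$, and let $v_*$ be the special vertex of layer $t$. Give each special vertex $v$ a spin $\omega_v$, equal to $1$ in layer $0$ and an independent uniform sign otherwise.

Each vertex in a layer $l<t$ has $d$ numbered edges into layer $l+1$. For each special vertex $u$ in such a layer, one uniformly chosen edge is *planted*. Its head $v$ is uniform among the special vertices of the next layer, and its sign is $\omega_u\omega_v$. All other edges are *decoys*, with uniform heads and signs. These choices are independent.

Let $Z_l$ be $d^{-1/2}$ times the signed adjacency matrix from layer $l-1$ to layer $l$, with parallel edges added. Define $B_l=Z_l/\log M$ and $y=\omega_{v_*}e_{v_*}$.

**Property 1.** Clearly $\|Z_l\|_1\le\sqrt d$. Split $Z_l=\Pi_l+D_l$ into planted and decoy parts. By Chernoff's bound, with probability $1-o(1)$ every vertex has at most $2d$ incoming edges of each kind. Then $\|\Pi_l\|\le\sqrt2$.

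For independent signs $\epsilon_e$ and fixed $M\times M$ matrices $H_e$, [14, Thm. 4.1.1] states that

$$\mathrm P\Big\{\Big\|\sum_e\epsilon_eH_e\Big\|\ge x\Big\}\le2Me^{-x^2/(2\varsigma)},\qquad\varsigma=\max\Big\{\Big\|\sum_eH_eH_e^*\Big\|,\Big\|\sum_eH_e^*H_e\Big\|\Big\}.$$

Given the heads, this applies to $D_l$ with $\varsigma\le2$. Hence, with probability $1-o(1)$, we have $\|Z_l\|\le\log M$ for all $l$.

Now expand

$$y^*Z_t\cdots Z_1\mathbf 1=y^*\Pi_t\cdots\Pi_1\mathbf 1+\sum_{l=1}^ty^*\Pi_t\cdots\Pi_{l+1}D_lZ_{l-1}\cdots Z_1\mathbf 1.$$

Each special vertex of layer $0$ has one planted path to $v_*$, with sign $\omega_{v_*}$. The first term therefore equals $d^{t/2}=\sqrt{M/2}$.

Condition on everything except the decoy signs, and reveal these layer by layer. Each term of the sum is conditionally symmetric, so all are nonnegative with probability at least $2^{-t}$. This proves property 1.

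**A posterior bound.** For property 2, we may assume that the algorithm is deterministic and reads no vertex twice. We let a read reveal the heads and signs of all $d$ edges of that vertex. Put $N=d^{t-3}$, and call a transcript *regular* if every vertex has at most $2t$ revealed incoming edges.

Fix a regular transcript and a vertex $v$ in layer $l$ with no revealed outgoing edges. We claim that

$$\mathrm P\{v\text{ is special}\mid\text{transcript}\}\le C_0p_l,\tag{A.1}$$

where $C_0$ depends only on $t$.

Call a vertex *seen* if it is $v$ or an endpoint of a revealed edge. The number $k_j$ of seen vertices in layer $j$ is at most $N(d+1)+1\le M/4$. A *state* specifies which seen vertices are special, their spins, and the planted edge of each special vertex that was read. It is *consistent* if each such edge has a special head and the required sign.

Consider a consistent state with $s_j$ special seen vertices in layer $j$. By Bayes' rule, its posterior probability is proportional to

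$$\prod_{j=0}^t\binom{M-k_j}{M_j-s_j}\;\cdot\;2^{-(s_1+\dots+s_t)}\prod_{u\text{ special and read}}\frac{2}{p_{\operatorname{layer}(u)}}.\tag{A.2}$$

For the last factor, a planted edge leaving layer $j$ contributes $1/(dM_{j+1})$ in place of the decoy likelihood $1/(2M)$, and $dp_{j+1}=p_j$. Adaptivity contributes no factor, because earlier answers determine each move.

Suppose $v$ is special in a state. Let $T$ consist of $v$ and all special vertices that reach $v$ along revealed planted edges. Declaring every vertex of $T$ nonspecial gives another consistent state. Each removal from layer $j$ multiplies the binomial coefficient by

$$\frac{M-k_j-M_j+s_j}{M_j-s_j+1}\ge\frac1{4p_j},$$

where $s_j\ge1$ is the current count. The spin factor does not decrease, and each vertex of $T\setminus\{v\}$ loses its factor $2/p_j$. The old weight is therefore at most $4p_l8^{|T|-1}$ times the new weight.

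By regularity, at most $\Delta=(2t)^{t+1}$ revealed edges lie on revealed directed paths to $v$. Thus $|T|-1\le\Delta$. The old state is determined by the new state, the set of removed planted edges, and the spin of $v$. The map between states is consequently at most $2^{\Delta+1}$-to-one. Summing (A.2) proves (A.1) with $C_0=8\cdot16^\Delta$.

**Property 2.** Stop the algorithm when its transcript first ceases to be regular. Let $\nu_l$ count its moves at special vertices of layer $l$, up to and including that time. By (A.1), $\mathrm E\,\nu_l\le C_0Np_l$. Markov's inequality shows that, with probability $1-O(1/d)$,

$$\nu_l\le dNp_l\qquad(0\le l\le t).\tag{A.3}$$

Since $dNp_t<1$, this includes $\nu_t=0$.

It remains to show that stopping is unlikely. Stopping requires $t+1$ decoy edges or $t+1$ planted edges with a common head. Condition on the special sets, the spins, and the choices of which edges are planted. In each layer, the successively revealed heads of each kind are then independent and uniform on their respective target sets.

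Among $r$ uniform draws from $M'$ points, some $t+1$ coincide with probability at most $M'(r/M')^{t+1}$. For decoys, $r/M'\le Nd/M\le1/d$. For the first $\lfloor dNp_l\rfloor$ planted edges leaving layer $l$,

$$r/M'\le dNp_l/M_{l+1}=d^2N/M\le1/d.$$

Each of these $2t$ coincidence events has probability at most $Md^{-t-1}=2/d$. If none occurs and (A.3) holds, the algorithm is never stopped and never guesses $v_*$. ∎
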